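# VISCOSITY APPROXIMATIONS WITH TWO NORMS: RIGHT ANGLES AND A LOGARITHMIC STABILITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study an inertial viscosity algorithm that combines the resolvents of a split variational inclusion, taken in the norm of a Hilbert space, with mappings that are demimetric in a different $M$-norm. The common solution set is assumed bounded, with nonempty interior. We also assume a regularity condition, which follows from demiclosedness in finite dimension. If the solution set has no acute corner, it attracts nearby iterates for every $M$, provided the viscosity and inertial terms are small and vanish. If acute corners of a fixed angle are allowed, the largest mismatch of the norms that is always tolerated in dimension $d$ has order exactly $1/\log d$. Beyond this order the iterates can diverge, even for a mapping that is nonexpansive in the $M$-norm. We also bound the asymptotic distance to the viscosity solution.

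*Key words and phrases:* Split variational inclusion problem; Demimetric mapping; $M$-norm; Viscosity approximation; Triangular truncation.

2010 *Mathematics Subject Classification.* Primary 47H09; 47H10; 47J25.

## 1. INTRODUCTION

Let $\Sigma_1,\Sigma_2$ be real Hilbert spaces and $\Upsilon:\Sigma_1\to\Sigma_2$ a bounded linear mapping. Let $\chi_i$ and $\Xi_i$, $1\le i\le N$, be maximal monotone on $\Sigma_1$ and $\Sigma_2$, respectively. The general split variational inclusion problem has the solution set
$$\Theta=\{\zeta\in\Sigma_1:\ 0\in\chi_i(\zeta),\ 0\in\Xi_i(\Upsilon\zeta)\text{ for all }i\}.$$
In 2014, Kazmi and Rizvi [8] used a viscosity method to find a point of $\Theta$ fixed by a nonexpansive mapping when $N=1$. In 2023, Pan and Wang [13] treated finite families and added inertia.

In the same year, Mehra *et al.* [11] considered the following class. Here $M$ is a bounded, self-adjoint, strongly positive operator on $\Sigma_1$, and $\langle x,y\rangle_M=\langle Mx,y\rangle$.

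**Definition 1.1.** Let $\xi<1$. A mapping $\Lambda:\Sigma_1\to\Sigma_1$ having a fixed point is *$\xi$-demimetric in the $M$-norm* if
$$\langle x-z,x-\Lambda x\rangle_M\ge\tfrac{1-\xi}{2}\|x-\Lambda x\|_M^2\qquad(x\in\Sigma_1,\ z\in\operatorname{Fix}\Lambda).$$

In 2024, Patel and Shukla [14] took such mappings $\Lambda_1,\dots,\Lambda_N$ and a contraction $F$, and proposed the algorithm
$$\begin{cases}\eta_n=\zeta_n+\theta_n(\zeta_n-\zeta_{n-1}),\\ \varpi_n=\sum_{i=1}^N\gamma_{i,n}J^{\chi_i}_{\beta_{i,n}}\big[\eta_n-\lambda_{i,n}\Upsilon^*(I-J^{\Xi_i}_{\beta_{i,n}})\Upsilon\eta_n\big],\\ \vartheta_n=\varpi_n-\frac{(1-\delta_n)q_n}{N}\sum_{i=1}^N(\varpi_n-\Lambda_i\varpi_n),\\ \zeta_{n+1}=\alpha_nF(\zeta_n)+(1-\alpha_n)\vartheta_n\end{cases}\tag{1.1}$$
for finding a point of $\Omega=\Theta\cap\bigcap_i\operatorname{Fix}\Lambda_i$. Their definition allows any $M$, but their estimates use the original norm and so concern $M=I$. We ask what happens for other $M$. The second line of (1.1) then decreases the distances to solutions in one norm, and the third decreases them in another. If $M$ is available, one can restore a common norm by replacing $I-\Lambda_i$ with $M(I-\Lambda_i)$. Our subject is (1.1) itself, which never uses $M$.

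The use of several distances in one method goes back at least to Censor and Elfving [4] and Byrne [3], whose algorithms combine the distances explicitly. Combettes and Vũ [5] let the metric vary under a summability condition, which excludes alternation between two non-proportional norms.

The closest local results are those of Drusvyatskiy and Lewis [6] and Budzinskiy [2] on inexact alternating projections. Their conditions compare the inexactness with the angle between the sets, and in [2] nearly orthogonal sets permit very inexact projections. These results require each step to approximate a metric projection, which resolvents and demimetric mappings need not do. For these larger classes the dimension turns out to matter.

Suppose that $\Omega$ lies between concentric balls of radii $r>0$ and $R$. Let $\kappa=\|M\|\|M^{-1}\|$ and
$$\omega=\frac{\kappa-1}{\kappa+1},\qquad D=\min\{\dim\Sigma_1,(R/r)^2\},\qquad \ell=\log_2(8D).$$
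Let $c$ be the cosine of the sharpest acute corner of $\Omega$, with $c=0$ if there is none (Definition 2.2). Our condition is
$$8\,\omega\min\{\omega,c\}\,\ell^2<(1-\omega)\Big(\frac{1-c}{1+c}\Big)^2.\tag{1.2}$$
It holds for every $M$ when $c=0$.

Under (1.2) and the regularity and parameter assumptions of Section 3, Theorem 3.1 shows that $\Omega$ is locally attracting and bounds the selection error. Theorem 3.2 shows that, for $\omega,c\le1/2$, condition (1.2) is optimal up to an absolute constant. Both the restriction to nearby starting points and the selection error are unavoidable (Remarks 3.4 and 3.5).

The main estimate resembles the oscillation inequalities for oblique reflection [7]. Its proof uses the dyadic argument of Rademacher and Menshov. The counterexample rests on the logarithmic growth of the triangular truncation of the Hilbert matrix [10], which Oswald [12] exploited for the SOR method.

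## 2. PRELIMINARIES

Rescaling $M$ does not affect Definition 1.1, so we may assume that $M^{-1}=I+E$ with $\|E\|=\omega$. We write $P_\Omega$ and $P^M_\Omega$ for the metric projections in the two norms.

**Lemma 2.1.** *The following hold.*

(i) [1] *If $\chi$ is maximal monotone and $\beta>0$, then $J^\chi_\beta$ and $I-J^\chi_\beta$ are firmly nonexpansive, and $\|x-J_1^\chi x\|\le\max\{1,1/\beta\}\|x-J^\chi_\beta x\|$.*

(ii) [9] *A nonexpansive mapping from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space.*

(iii) [15] *$|\sum_{k=1}^Lk^{-1}\sin kt|<2$ for all $L$ and $t$.*

In this section $\Omega$ is any closed convex set lying between concentric balls of radii $r$ and $R$.

**Definition 2.2.** A vector $u$ is a *$t$-normal* at $y\in\Omega$ if $\langle u,z-y\rangle\le t\|u\|$ for all $z\in\Omega$. The *corner constant* of $\Omega$ is
$$c=\lim_{t\downarrow0}\ \sup\big\{\max\{0,-\langle u,v\rangle\}:\ u,v\text{ are unit $t$-normals at a common point}\big\}.$$

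In finite dimension, compactness allows us to take $t=0$. Thus $c=0$ for boxes and smooth convex bodies. Also $c=0$ for balls in any Hilbert space.

Let $0\le c'<1$ and $U=\sqrt{(1+c')/(1-c')}$. Suppose that $K$ is a convex cone with
$$\langle u,v\rangle\ge-c'\|u\|\|v\|\qquad(u,v\in K).\tag{2.1}$$
Then $\|u-v\|\le U\|u+v\|$ on $K$. Hence $\|\sum\pm u_j\|\le U\|\sum u_j\|$ for finite families in $K$, and averaging over the signs gives
$$\sum\|u_j\|^2\le U^2\Big\|\sum u_j\Big\|^2.\tag{2.2}$$
We call $K$ a *$c'$-cone* if it satisfies (2.1) and, for all finite families in $K$,
$$\sum\|u_j\|\le U\sqrt{2D}\,\Big\|\sum u_j\Big\|.\tag{2.3}$$

**Lemma 2.3.** *For every $c'\in(c,1)$ there is $t_0>0$ such that, for each $y\in\Omega$, all $t_0$-normals at $y$ lie in one $c'$-cone.*

*Proof.* Place the centre of the balls at $0$. Put $\sigma(u)=\sup_{z\in\Omega}\langle u,z\rangle$, so that $r\|u\|\le\sigma(u)\le R\|u\|$. For $0<t\le1/4$, the convex cone
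$$K=\{u:(1-t)\sigma(u)\le\langle u,y\rangle\}$$
contains all $tr$-normals at $y$ and consists of $tR$-normals at $y$. So it satisfies (2.1) for small $t$, uniformly in $y$.

For $u_j\in K$ we have $\frac34r\sum\|u_j\|\le\langle\sum u_j,y\rangle\le R\|\sum u_j\|$. This proves (2.3) when $D=(R/r)^2$. If $D=\dim\Sigma_1$, average the inequality $\sum|\langle g,u_j\rangle|\le U\|g\|\|\sum u_j\|$ over a standard Gaussian vector $g$. This gives (2.3) with $\pi D/2$ in place of $2D$. ∎

**Lemma 2.4.** *Let $K$ be a $c'$-cone. Let $P,Q:[0,1]\to\Sigma_1$ be polygonal paths starting at $0$, with increments in $K$, and let $p-P(1),\,q-Q(1)\in K$. If $\beta\ge0$ and $B$ is a bounded bilinear form with $B(u,v)\le\beta\|u\|\|v\|$ on $K\times K$, then*
$$\int_0^1B(P,dQ)\le\beta U^2\ell\,\|p\|\|q\|.$$

*Proof.* By (2.3) and homogeneity we may assume $\|p\|=\|q\|=1$. Reparametrize so that $\|P'\|+\|Q'\|$ is constant. By (2.3), this constant is at most $2U\sqrt{2D}$. The integral equals $\iint_{s<t}B(P'(s),Q'(t))\,ds\,dt$.

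Let $L=\lceil\log_2(2D)\rceil$. Divide the triangle $\{s<t\}$ into $L$ generations of dyadic squares and $2^L$ small triangles. Each generation consists of the squares $I\times J$, where $I$ and $J$ are the two halves of a dyadic interval of a given length. By Cauchy–Schwarz and (2.2), it contributes at most $\beta U^2$.

The small triangles together contribute at most $\beta\,2^L(2^{-L}U\sqrt{2D})^2\le\beta U^2$. Finally, $L+1\le\ell$. ∎

Call $x\to x^+$ an *$I$-step* if $\|x^+-z\|\le\|x-z\|$ for all $z\in\Omega$, and an *$M$-step* if the same holds in the $M$-norm. A *chain* is a finite sequence of $I$-steps, $M$-steps and arbitrary *free steps*.

Associate the vector $u=x-x^+$ with an $I$-step, and $u=M(x-x^+)$ with an $M$-step. In both cases, expanding the squares gives
$$\big\langle u,\tfrac12(x+x^+)-z\big\rangle\ge0\qquad(z\in\Omega).\tag{2.4}$$

**Lemma 2.5.** *Assume (1.2). There are $\Delta_0,\Gamma>0$ with the following property. For a chain starting at $x_0$, let $\Delta$ be $\operatorname{dist}(x_0,\Omega)$ plus the total length of the free steps. If $\Delta\le\Delta_0$, then the chain has length at most $\Gamma\Delta$.*

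*Proof.* Choose $c'\in(c,1)$ for which (1.2) still holds. Let $y=P_\Omega x_0$, and take $t_0$ and $K$ from Lemma 2.3.

Suppose first that the chain stays within distance $t_0$ of $y$. By (2.4), all associated vectors lie in $K$. Interpolate the chain linearly and write
$$x(t)=x_0+e(t)-a(t)-M^{-1}b(t),\qquad0\le t\le1.$$
Here $e$, $a$ and $b$ accumulate the free steps, the vectors of the $I$-steps and the vectors of the $M$-steps, respectively. Write $\bar a=a(1)$ and $\bar b=b(1)$. By (2.4),
$$\int\langle x-y,da\rangle\ge0,\qquad\int\langle x-y,db\rangle\ge0.\tag{2.5}$$
By (2.2), every increment of $a$ has norm at most $U\|\bar a\|$. Summation by parts therefore gives
$$\int\langle x_0-y+e,da\rangle\le U\Delta\|\bar a\|.$$
The corresponding bounds hold for $b$ and for $a+b$.

**Case 1:** $\omega\le c'$. Put $p=\bar a+\bar b$ and add the inequalities (2.5). Lemma 2.4, with $P=b$, $Q=a+b$ and $q=p$, gives
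$$\tfrac12\|p\|^2\le U\Delta\|p\|-\int\langle Eb,d(a+b)\rangle\le U\Delta\|p\|+\omega U^2\ell\|p\|^2.$$
Condition (1.2) implies $2\omega U^2\ell<1$. Hence $\|\bar a\|,\|\bar b\|\le U\|p\|=O(\Delta)$.

**Case 2:** $c'<\omega$. On $K\times K$ we have $-\langle M^{-1}u,v\rangle\le(c'+\omega)\|u\|\|v\|$. Also $\int\langle M^{-1}b,db\rangle\ge\frac{1-\omega}2\|\bar b\|^2$. Applying Lemma 2.4 to each inequality in (2.5) separately, we obtain
$$\|\bar a\|\le2U\Delta+2(c'+\omega)U^2\ell\|\bar b\|,\qquad(1-\omega)\|\bar b\|\le2U\Delta+2c'U^2\ell\|\bar a\|.$$
Since $4c'(c'+\omega)U^4\ell^2\le8c'\omega U^4\ell^2<1-\omega$, again $\|\bar a\|,\|\bar b\|=O(\Delta)$.

In both cases, (2.3) bounds the length by $\Gamma\Delta$, where $\Gamma$ does not depend on the chain.

It remains to justify the initial supposition. If an initial part of the chain stays within $t_0$ of $y$, its last point is within $(1+\Gamma)\Delta$ of $y$. The next point is then within $(\sqrt\kappa(1+\Gamma)+1)\Delta$ of $y$. For small $\Delta_0$ this is at most $t_0$, and induction completes the proof. ∎

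## 3. MAIN RESULTS

Let the $\Lambda_i$ be $\xi$-demimetric in the $M$-norm, and let $F$ be a contraction in the original norm with coefficient $\rho\in[0,1)$. The set $\Omega=\Theta\cap\bigcap_i\operatorname{Fix}\Lambda_i$ is closed and convex. We assume the following.

**(A1)** $\Omega$ lies between concentric balls of radii $r>0$ and $R<\infty$.

**(A2)** If $\{x_k\}$ is bounded and $x_k-J_1^{\chi_i}x_k$, $(I-J_1^{\Xi_i})\Upsilon x_k$ and $x_k-\Lambda_ix_k$ tend to $0$ for all $i$, then $\operatorname{dist}(x_k,\Omega)\to0$.

**(A3)** $\sum_i\gamma_{i,n}=1$ and $q_n\le1-\xi$. The numbers $\gamma_{i,n}$, $\beta_{i,n}$, $\lambda_{i,n}$, $2-\lambda_{i,n}\|\Upsilon\|^2$, $q_n$, $\delta_n$ and $1-\delta_n$ are all at least a fixed $s>0$.

**(A4)** $\alpha_n\in(0,1)$, $\theta_n\ge0$ and $\theta_n\|\zeta_n-\zeta_{n-1}\|\le\varepsilon_n$, where $\alpha_n\to0$ and $\varepsilon_n\to0$.

In finite dimension, (A2) holds whenever each $I-\Lambda_i$ is demiclosed at $0$. Let $\zeta^\dagger=P_\Omega F(\zeta^\dagger)$ be the viscosity solution, and put
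$$T=\frac{\kappa-1}{2\sqrt\kappa}=\frac{\omega}{\sqrt{1-\omega^2}},\qquad\nu=\frac{(1+c)T}{1-c^2-cT}.$$
The denominator of $\nu$ is positive under (1.2). Indeed, (1.2) gives $cT<(1-c)^2$ if $c\le\omega$, and $T<1-c$ otherwise.

**Theorem 3.1.** *Assume (A1)–(A4) and (1.2). There is $\delta>0$, depending only on the operators and on $s$, such that the following hold whenever $\operatorname{dist}(\zeta_1,\Omega)\le\delta$ and $\alpha_n,\varepsilon_n\le\delta$ for all $n$.*

(i) $\operatorname{dist}(\zeta_n,\Omega)\to0$.

(ii) *If $\sum(\alpha_n+\varepsilon_n)<\infty$, then $\sum\|\zeta_{n+1}-\zeta_n\|<\infty$ and $\{\zeta_n\}$ converges strongly to a point of $\Omega$.*

(iii) *If $\sum\alpha_n=\infty$, $\varepsilon_n=o(\alpha_n)$ and $\rho(1+\nu)<1$, then*
$$\limsup_{n\to\infty}\|\zeta_n-\zeta^\dagger\|\le\frac{\nu\,\|F(\zeta^\dagger)-\zeta^\dagger\|}{1-\rho(1+\nu)}.$$

*Proof.* **Step 1: the two steps of the algorithm.** Fix $z\in\Omega$ and omit the index $n$. Put $r_i=(I-J^{\Xi_i}_{\beta_i})\Upsilon\eta$, $u_i=\eta-\lambda_i\Upsilon^*r_i$ and $\bar q=(1-\delta_n)q_n$. Firm nonexpansiveness, Definition 1.1 and convexity give
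$$\|\varpi-z\|^2\le\|\eta-z\|^2-\sum_i\gamma_i\Big[\lambda_i(2-\lambda_i\|\Upsilon\|^2)\|r_i\|^2+\|u_i-J^{\chi_i}_{\beta_i}u_i\|^2\Big],$$
$$\|\vartheta-z\|_M^2\le\|\varpi-z\|_M^2-\frac{\bar q(1-\xi-\bar q)}N\sum_i\|\varpi-\Lambda_i\varpi\|_M^2.$$
Thus $\eta\to\varpi$ is an $I$-step and $\varpi\to\vartheta$ is an $M$-step. Moreover, for each $\tau\in(0,1]$ there is $h(\tau)>0$, uniform over the parameters in (A3), such that
$$\tau\le\operatorname{dist}(\eta,\Omega)\le1\quad\Longrightarrow\quad\|\eta-\varpi\|+\|\varpi-\vartheta\|\ge h(\tau).\tag{3.1}$$
Otherwise, all the subtracted terms above would tend to $0$ along a sequence of points violating (3.1). By Lemma 2.1(i), the corresponding points $\varpi$ would satisfy the hypothesis of (A2), which is a contradiction.

**Step 2: attraction.** Write $d_n=\operatorname{dist}(\zeta_n,\Omega)$. Let $C$ bound $\|F(x)-x'\|$ for $x,x'$ within distance $1$ of $\Omega$. While the iterates stay in that region, the free steps $\zeta_n\to\eta_n$ and $\vartheta_n\to\zeta_{n+1}$ have total length at most $e_n=\varepsilon_n+C\alpha_n$.

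Put $\tau_0=\min\{\Delta_0/2,\,1/(1+2\Gamma)\}$. For $0<\tau\le\tau_0$, fix an integer $J=J(\tau)>2\Gamma\tau_0/h(\tau/2)$. Suppose that
$$\tau\le\tau'\le\tau_0,\qquad d_k\le\tau',\qquad\sum_{n=k}^{k+J}e_n\le\tau/2.$$
Apply Lemma 2.5 inductively along the chain from $\zeta_k$ to $\zeta_{k+J+1}$. This chain has length at most $2\Gamma\tau'$ and stays within $(1+2\Gamma)\tau'\le1$ of $\Omega$. By (3.1), some $n\in(k,k+J]$ has $\operatorname{dist}(\eta_n,\Omega)<\tau/2$, and hence $d_n\le\tau$.

For small $\delta$, this argument applies repeatedly from $k=1$ with $\tau=\tau'=\tau_0$. So $d_k\le\tau_0$ infinitely often. Now fix any $\tau\in(0,\tau_0]$. Since $e_n\to0$, we may start at a large such $k$ and apply the argument once with $\tau'=\tau_0$, and then repeatedly with $\tau'=\tau$. Hence $\limsup d_n\le(1+2\Gamma)\tau$, which proves (i).

Part (ii) follows by applying Lemma 2.5 to a tail of the sequence.

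**Step 3: a limiting trajectory.** Assume the hypotheses of (iii). Choose $n_k\to\infty$ along which the upper limit is attained. Put
$$t_n=\sum_{j<n}\alpha_j,\qquad a_n=\sum_{j<n}(\eta_j-\varpi_j),\qquad b_n=\sum_{j<n}M(\varpi_j-\vartheta_j).$$
For $t\in\mathbb R$ and large $k$, let $n(k,t)=\max\{n:t_n\le t_{n_k}+t\}$.

We work in an ultrapower of $\Sigma_1$ along a free ultrafilter on the indices $k$. It is a Hilbert space, to which $F$ and $M$ extend with the same constants. In finite dimension it is $\Sigma_1$ itself. Let $x(t)$, $a(t)$ and $b(t)$ be the classes of the sequences $\zeta_{n(k,t)}$, $a_{n(k,t)}-a_{n_k}$ and $b_{n(k,t)}-b_{n_k}$.

For small $h>0$, part (i) and Lemma 2.5 show that the chain between the indices $n(k,t)$ and $n(k,t+h)$ has length at most $\Gamma Ch+o(1)$. Thus $x,a,b$ are well defined and Lipschitz, and so they are differentiable almost everywhere. Since $\vartheta_n-\zeta_n\to0$, summing (1.1) over these indices and letting $h\downarrow0$ yields
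$$\dot x=F(x)-x-\dot a-M^{-1}\dot b\quad\text{a.e.}\tag{3.2}$$

By (2.4), for large $k$ all vectors associated with this part of the chain are $O(h)$-normals at $y_k=P_\Omega\zeta_{n(k,t)}$. Their norms sum to $O(h)$, and the sequence $(y_k)$ represents $x(t)$. Lemma 2.3 therefore gives
$$\langle\dot a,\dot b\rangle\ge-c\|\dot a\|\|\dot b\|.$$
For $u\in\{\dot a(t),\dot b(t)\}$, we also get $\langle u,z-x(t)\rangle\le0$ whenever $z$ is represented by a sequence in $\Omega$. Take first $z=\zeta^\dagger$, and then $z=x(t')$ with $t'\to t$ from either side. This gives
$$\langle u,x-\zeta^\dagger\rangle\ge0,\qquad\langle u,\dot x\rangle=0.\tag{3.3}$$

**Step 4: the selection error.** Since $\|E\|=\omega$, the angle between $\dot b$ and $M^{-1}\dot b$ is at most $\arcsin\omega$. Hence $M^{-1}\dot b=v+w$, where $v$ is a nonnegative multiple of $\dot b$, $w\perp v$ and $\|w\|\le T\|v\|$.

Put $G=\|F(x)-\zeta^\dagger\|$. Taking the inner product of (3.2) with $v$ and with $\dot a$, and using (3.3), we obtain
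$$\|v\|\le G+c\|\dot a\|,\qquad\|\dot a\|\le G+(c+T)\|v\|.$$
Therefore $\|w\|\le\nu G$.

Let $\phi=\|x-\zeta^\dagger\|$ and $g=\|F(\zeta^\dagger)-\zeta^\dagger\|$, so that $G\le g+\rho\phi$. Since $\langle F(\zeta^\dagger)-\zeta^\dagger,x-\zeta^\dagger\rangle\le0$, equations (3.2) and (3.3) give
$$\tfrac12(\phi^2)'\le-(1-\rho)\phi^2+\nu(g+\rho\phi)\phi.$$
With $\rho'=1-\rho(1+\nu)$ and $\phi_*=\nu g/\rho'$, it follows that $(\phi^2)'\le-\rho'(\phi^2-\phi_*^2)$. As $\phi$ is bounded on all of $\mathbb R$, we conclude that $\phi(0)\le\phi_*$. This proves (iii). ∎

The next theorem shows that the logarithm in (1.2) is necessary.

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Let $\omega_0,c_0\in(0,1)$, and let $d$ be a positive even integer with*
$$\omega_0\min\{\omega_0,c_0\}(\ln d)^2\ge C_0.$$
*Then there is an instance of (1.1) on $\mathbb R^d$, with $N=1$, $F\equiv0$, $\theta_n=0$ and constant parameters in (A3), that satisfies (A1)–(A3) and has these properties:*

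(i) *$\omega\le\omega_0$, and $\Lambda_1$ is nonexpansive in the $M$-norm;*

(ii) *$\Omega$ is a parallelepiped with $c\le c_0$ and $R/r\le2\sqrt d$;*

(iii) *for every sequence $\alpha_n\to0$ in $(0,1)$, there are starting points arbitrarily close to $\Omega$ for which $\|\zeta_n\|\to\infty$.*

*Proof.* Put
$$m=d/2,\quad L=\lfloor m^{1/3}\rfloor,\quad\mu=e^{1/L^2},\quad a=\tfrac14\min\{\omega_0,c_0\},\quad b=\tfrac14\omega_0.$$
For large $C_0$, the integer $L$ is as large as we wish and $ab(\ln L)^2\ge160$. All implied constants below are absolute.

**Step 1: the geometry.** Index $\mathbb R^m$ by $\mathbb Z/m\mathbb Z$, with standard basis $(e_j)$. Let $h(k)=1/(4k)$ for $1\le|k|\le L$, and $h(k)=0$ on the other residues. Let $H$ be convolution with $h$. Then $H^*=-H$, and $\|H\|\le1$ by Lemma 2.1(iii).

On $\Sigma_1=\mathbb R^m\times\mathbb R^m$ define
$$M^{-1}=\begin{pmatrix}I&-(a+b)H\\(a+b)H&I-a(a+2b)H^2\end{pmatrix}.$$
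This matrix is symmetric and $\|M^{-1}-I\|\le\omega_0$. So it is positive definite and $\omega\le\omega_0$.

For $z=(z',z'')$, use the coordinates $X=z'$ and $Y=z''-aHz'$. Put
$$\Theta=\{X\le0\},\qquad\Omega=\{-1\le X\le0,\ -1\le Y\le0\},$$
with inequalities read componentwise. The coordinate map and its inverse are within $a$ of the identity in norm, so $R/r\le2\sqrt d$. Two normals at a point of a cube have nonnegative inner product, and the adjoint of the coordinate map turns each by at most $\arcsin a$. Hence $c\le2a\le c_0$.

Take $\chi_1=0$, $\Upsilon z=z'$, and let $\Xi_1$ be the normal cone operator of $(-\infty,0]^m$. With $\gamma_{1,n}=\beta_{1,n}=\lambda_{1,n}=1$, the second line of (1.1) is $P_\Theta$. In coordinates,
$$P_\Theta:(X,Y)\mapsto(X-X^+,\ Y+aHX^+).$$

Let $v_j=M^{-1}(aHe_j,e_j)$. Direct multiplication shows that $v_j$ has coordinates $(-bHe_j,e_j)$, and that
$$\langle z,v_j\rangle_M=Y_j(z).\tag{3.4}$$
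In particular, the $v_j$ are orthonormal in the $M$-norm. Let $V$ be the cyclic shift $e_j\mapsto e_{j+1}$, acting on both factors. It commutes with $M$ and $P_\Theta$.

**Step 2: a growing wave.** We construct $z_*\in\Theta$ with
$$P_\Theta(z_*-v_0)=\mu Vz_*.\tag{3.5}$$
For the representatives $L-m\le k\le L-1$, put
$$X_*(k)=b\sum_{k<l<0}\mu^{k-l}h(l)\le0.$$
Then $X_*(k)=0$ for $-1\le k\le L-1$, and
$$|X_*(L)|=|X_*(L-m)|\le bLe^{2-L}\le bh(L).$$
It follows, residue by residue, that
$$\min\{X_*+bh,0\}=\mu VX_*,\qquad(X_*+bh)^+=bp.$$
Here $p(k)=h(k)$ for $1\le k<L$, $0\le p(L)\le h(L)$, and $p=0$ elsewhere.

Put $g=Hp$, $f=abg-e_0$ and
$$Y_*(k)=\sum_{t\ge1}\mu^{-t}f(k+t).$$
Then $Y_*+f=\mu VY_*$. So the point $z_*$ with coordinates $(X_*,Y_*)$ satisfies (3.5).

**Step 3: the peak of the wave.** Put $y=Y_*(0)$ and $\sigma=1+ab/64$. We claim that
$$y\ge4,\qquad Y_*(k)+Y_*(-k)\le2y-\sigma\quad(k\not\equiv0).\tag{3.6}$$
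The vector $g$ is supported in $[-2L,2L]$, has sum $0$, and has $\ell^1$-norm $O(\ln^2L)$. For $|k|\le2L$, let $\Psi(k)=\sum_{k<j\le2L}g(j)$. Since $\mu^{-t}=1+O(1/L)$ for $0\le t\le4L$, and $\mu^{-m}\le e^{-L}$, we have
$$Y_*(k)=ab\Psi(k)-\mathbf 1_{\{k<0\}}+O(L^{-1}\ln^2L)\qquad(|k|\le2L).\tag{3.7}$$
Because $h$ is odd,
$$\Psi(0)=\sum_{i=1}^Lp(i)\sum_{l=i}^Lh(l)\ge\frac1{16}\sum_{1\le i\le l<L}\frac1{il}\ge\frac{\ln^2L}{32}.$$
Thus $y\ge4$ for large $L$.

For $1\le j\le2L$, discarding nonnegative terms gives
$$g(j)-g(1-j)\ge\sum_{i=1}^{L-j}h(i)\big(h(i+j-1)-h(i+j)\big)\ge0.$$
For $j=1$ the sum is at least $1/32$. Hence, for $1\le k\le2L$,
$$2\Psi(0)-\Psi(k)-\Psi(-k)=\sum_{j=1}^k\big(g(j)-g(1-j)\big)\ge\frac1{32}.$$
As $ab\ge160/\ln^2L$, the error in (3.7) is at most $ab/256$ for large $L$. This proves (3.6) for $1\le|k|\le2L$.

For $2L<k<m-2L$, the number $Y_*(k)$ is a positive multiple of
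$$\sum_{|j|\le2L}\mu^{-j}f(j)=-1+O(L^{-1}\ln^2L)<0.$$
So (3.6) holds for these residues too.

**Step 4: the mapping $\Lambda_1$.** Put $z_j=V^jz_*$. For a small $\epsilon\in(0,1)$, define
$$A(tz_j)=\sigma tv_j\quad(t>0),\qquad A=\epsilon(I-P^M_\Omega)\quad\text{on }\{Y\le0\}.$$
We verify, on the union of these sets, that
$$\langle z-\tilde z,Az-A\tilde z\rangle_M\ge\tfrac12\|Az-A\tilde z\|_M^2.\tag{3.8}$$
This also shows that $A$ is well defined.

For two points of $\{Y\le0\}$, (3.8) follows from firm nonexpansiveness. For two points on one ray, it follows from (3.4) and $y\ge\sigma/2$.

For $z=tz_j$ and $\tilde z=t'z_k$ with $j\ne k$, (3.4) reduces (3.8) to
$$(y-\sigma/2)(t^2+t'^2)\ge tt'\big(Y_*(k-j)+Y_*(j-k)\big),$$
which follows from (3.6).

Finally, let $z=tz_j$ and $Y(\tilde z)\le0$, and put $w=\tilde z-P^M_\Omega\tilde z$. Since $0\in\Omega$, we have $\langle\tilde z,w\rangle_M\ge\|w\|_M^2$. The left side of (3.8) minus the right side is therefore at least
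$$\sigma(y-\sigma)t^2-\epsilon t\|z_*\|_M\|w\|_M+\epsilon(1-\epsilon)\|w\|_M^2.$$
As $\sigma(y-\sigma)\ge2$, this quadratic form in $t$ and $\|w\|_M$ is nonnegative for small $\epsilon$.

Inequality (3.8) says that $I-A$ is nonexpansive in the $M$-norm. Extend it by Lemma 2.1(ii) to a mapping $\Lambda_1$ on $\mathbb R^d$. Then (3.8) holds everywhere for $A=I-\Lambda_1$.

If $\tilde z$ is fixed by $\Lambda_1$, then (3.8) with $z=tz_j$ gives $ty\ge Y_j(\tilde z)$ for all $t>0$ and all $j$. So $Y(\tilde z)\le0$, and therefore $\operatorname{Fix}\Lambda_1=\Omega$. Thus $\Lambda_1$ is $0$-demimetric in the $M$-norm, and (A2) holds by continuity.

**Step 5: divergence.** Take $q_n=1$ and $\delta_n=1-1/\sigma$. The third line of (1.1) then sends $tz_j$ to $t(z_j-v_j)$. Start at $\zeta_1=tz_*$ with any $t>0$. By (3.5),
$$\varpi_{n+1}=t\mu^n\prod_{k=1}^n(1-\alpha_k)\,V^nz_*.$$
Since $\mu>1$ and $\alpha_k\to0$, we get $\|\zeta_n\|\ge\|\varpi_n\|\to\infty$. Finally, $\operatorname{dist}(\zeta_1,\Omega)\le t\|z_*\|$ can be made arbitrarily small. ∎

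**Corollary 3.3.** *Consider instances satisfying (A1)–(A4), and call an instance locally attracting if Theorem 3.1(i) holds for some $\delta>0$.*

(i) *If $c=0$, the instance is locally attracting for every $M$, in every Hilbert space.*

(ii) *Fix $c_0\in(0,1)$. Let $\omega_d$ be the supremum of all $\omega_0$ such that every instance on $\mathbb R^d$ with $c\le c_0$ and $\omega\le\omega_0$ is locally attracting. Then, for all sufficiently large even $d$,*
$$\frac{1-c_0}{4(1+c_0)\log_2(8d)}\le\omega_d\le\frac{\sqrt{C_0}}{\ln d}.$$

*Proof.* Condition (1.2) holds if $c=0$. It also holds if $c\le c_0$ and $\omega$ is smaller than the stated lower bound. For the upper bound, apply Theorem 3.2 with $\omega_0=\sqrt{C_0}/\ln d$, which is at most $c_0$ for large $d$. ∎

**Remark 3.4.** Theorem 3.1 cannot be made global for any nonscalar $M$, even when $\Omega$ is a ball. Choose $v$ such that $Mv$ is not parallel to $v$. The intersection of $\Theta=\{x:\langle v,x\rangle\le0\}$ and $\{x:\langle Mv,x-v\rangle\ge0\}$ contains a closed ball $\Omega$.

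Let $\Lambda_1=P^M_\Omega$, except that $\Lambda_10=v$. This mapping is $(-1)$-demimetric in the $M$-norm. Let $\chi_1$ be the normal cone operator of $\Theta$, and take $\Xi_1=0$, $F\equiv v$, $q_n=2$ and $\delta_n=1/2$. Then (A2) holds, but $\zeta_n\equiv v\notin\Omega$ is an orbit of (1.1).

**Remark 3.5.** For $c=0$ and $F\equiv u$, Theorem 3.1(iii) reads
$$\limsup_{n\to\infty}\|\zeta_n-P_\Omega u\|\le\frac{\kappa-1}{2\sqrt\kappa}\operatorname{dist}(u,\Omega).$$
Equality occurs for every $\kappa$. In $\mathbb R^2$, choose a unit vector $u$ making the angle $\arcsin\omega$ with $M^{-1}u$. Let $\Omega$ be a large rectangle having $0$ as the midpoint of a side with outer normal $u$. Take $\chi_1=0$, $\Xi_1=0$ and $\Lambda_1=P^M_\Omega$.

Applying Theorem 3.1 with the $M$-norm as the original norm, we find that
$$\zeta_n\to P^M_\Omega u=u-\frac{M^{-1}u}{\langle M^{-1}u,u\rangle}.$$
This point is at distance $T$ from $P_\Omega u=0$, while $\operatorname{dist}(u,\Omega)=1$.
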